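\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage[colorlinks=true]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\de}{\,\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\title{The exchange rate between closed-box and open-box adversarial attacks\\ for smooth objectives with bounded Laplacian}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
How much weaker is an adversary who can only query a classifier than one who can solve the attack problem exactly? We answer this question for objectives on $\R^d$ whose gradient, Hessian and Laplacian are bounded. Neither convexity nor a model for the data or the weights is assumed. Given an $\ell^2$ budget $\eps$ and $Q\le d$ exact queries, which may be placed anywhere, we construct an attack that reaches the global optimum of the open-box problem with budget $\eps\sqrt{Q/d}$. In natural units its error is $O(1/\log Q)$, uniformly in $d$, and this rate is optimal. Conversely, for each individual objective in the class, no attack on a randomly rotated copy exceeds that optimum by more than $O(Q^{-1/6})$ in expectation. For an $\ell^\infty$ budget $\eps$, rotated objectives and $Q=o(d)$, the equivalent open-box $\ell^2$ budget is $\eps\sqrt Q$. The attack uses one ensemble of particles to decide where a gradient should be estimated, and then spends almost all queries on a single evolution strategy step.

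\par\vskip\baselineskip\noindent
\textbf{Keywords}: adversarial attacks, closed-box attacks, query complexity, evolution strategies, gradient-free global optimization\\
\textbf{AMS Subject Classification}: 90C56, 90C26, 68Q32, 60D05
\end{abstract}

\section{Introduction}

\subsection{Adversarial attacks and query budgets}

Let $x\in\R^d$ be the input of a classifier and let $f:\R^d\to\R$ measure how far the output of the classifier is from the correct label. An $\ell^2$ attack with budget $R$ tries to attain
\begin{align}\label{eq:open}\tag{OpenBox}
V(R):=\max_{|v|\le R} f(x+v).
\end{align}
We call $V(R)$ the \emph{open-box value}. It is a global maximum, so it bounds what any gradient-based attack can achieve. A \emph{closed-box attack} with query budget $Q$ is a randomized algorithm that evaluates $f$ at no more than $Q$ adaptively chosen points of $\R^d$ and returns a point $\bar x$ with $|\bar x-x|\le\eps$. Evaluations are exact, and only the output is subject to the budget $\eps$.

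Roith, Bungert and Wacker \cite{RBW} compare consensus-based optimization (CBO), consensus hopping (CH) \cite{Riedl} and natural evolution strategies (NES) \cite{Ilyas18} on this task. They show that, in the mean-field limit, CH and NES approximate the same gradient step. In their experiments CBO needs far fewer queries than NES on easy problems and falls behind on hard ones. These findings raise a question that no comparison of particular schemes can settle: for a given classifier and a given input, what can be achieved with $Q$ queries at all?

\subsection{The query complexity of adversarial examples}

\paragraph{Linear and almost linear classifiers}
For a linear objective with unknown direction the answer is folklore. The queries reveal the projection of the gradient onto a $Q$-dimensional subspace, so the budget is effectively multiplied by $\sqrt{Q/d}$. Ilyas, Engstrom and Madry \cite{Ilyas19} relate NES to least squares estimation of a gradient. The closest nonlinear result that we know is due to Fawzi, Moosavi-Dezfooli and Frossard \cite{Fawzi}. They show that restricting perturbations to a random $n$-dimensional subspace increases the distance $\rho$ to the decision boundary by a factor of about $\sqrt{d/n}$, provided that the curvature of the boundary is at most of order $n/(d\rho)$. For $n\ll d$ such a boundary is flat on the scale $\rho$. Their result also does not say how to find the perturbation with queries.

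\paragraph{General classifiers}
G{\l}uch and Urbanke \cite{GU} prove query lower bounds in terms of the entropy of decision boundaries. For inputs from a product or Gaussian distribution, algorithmic forms of measure concentration \cite{EMM,BEMN} find adversarial examples for arbitrary classifiers with polynomially many queries. These guarantees compare the attack with a concentration bound for the data distribution. They do not compare it with the open-box value at the given input.

\paragraph{Gradient-free optimization in high dimension}
Global convergence results for CH and related schemes are given in \cite{FHKM}. Random embeddings \cite{Wang,CMO} and anisotropic CBO \cite{BRV} can exploit low-dimensional structure of the objective. A bound on the trace of the Hessian is known to replace the dimension in the rates of local zero-order methods \cite{Yue,Malladi}. We use an assumption of this last kind for a global problem.

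\subsection{Contribution and outline}

Let $\F_d(G,L)$ be the class of functions $f\in C^2(\R^d)$ that satisfy, at every point,
\begin{align}\label{eq:class}
|\nabla f|\le G,\qquad \|\nabla^2 f\|_{\mathrm{op}}\le L,\qquad |\Delta f|\le L .
\end{align}
The first two bounds are of the type used in \cite{RBW} to compare CH and NES. The third one ensures that small independent noise on all pixels has little effect. For example, a smooth network $f(y)=F(Wy)$ satisfies \eqref{eq:class} with $G=\|W\|_{\mathrm{op}}\sup|\nabla F|$ and $L=\|W\|_{\mathrm F}^2\sup\|\nabla^2F\|_{\mathrm{op}}$. For $f\in\F_d(G,L)$ and $Q\le d$ we prove that
\begin{center}
\emph{$Q$ queries and a budget $\eps$ are worth an open-box budget $R=\eps\sqrt{Q/d}$.}
\end{center}
All errors are measured in the unit $M:=GR+LR^2$.

\paragraph{From open-box to closed-box}
Theorem~\ref{thm:attack} gives an attack that reaches $V(R)-O(M/\log Q)$ for every $f$ in the class and every $x$. Thus the folklore factor for linear objectives survives, with the same constant, although $f$ may have many local maxima. The reason is that a maximizer in \eqref{eq:open} is, after a small regularization, a multiple of the gradient at that same point. A single NES estimate is therefore enough if it is taken at the right place. We find this place with $o(Q)$ queries, whatever the dimension.

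\paragraph{From closed-box to open-box}
An attack could have the maximizer built in, so a converse needs some form of ignorance. We hide only the orientation. For a uniformly distributed orthogonal matrix $U$ let
\[
f^U(y):=f(x+U(y-x)),
\]
which lies in the same class and has the same open-box values. Theorem~\ref{thm:converse} shows that no attack on $f^U$ exceeds $V(R)$ by more than $O(MQ^{-1/6})$ in expectation, even if it knows $f$. Hence our attack is asymptotically optimal on the rotations of each single objective, which is stronger than worst-case optimality over the class.

\paragraph{Consequences and limitations}
Theorem~\ref{thm:cube} treats $\ell^\infty$ budgets, for rotated objectives with $Q=o(d)$ and for fixed objectives whose gradients are spread over many pixels. Corollary~\ref{cor:count} turns these results into query counts. For a rotated smooth classifier and an input at nondegenerate $\ell^2$ distance $\rho$ from the decision boundary, the number of queries needed is asymptotically
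\[
d\rho^2/\eps^2\quad\text{for an $\ell^2$ budget $\eps$},\qquad\qquad \rho^2/\eps^2\quad\text{for an $\ell^\infty$ budget $\eps$},
\]
as long as this number tends to infinity and is at most $d/2$ and $o(d)$, respectively. Proposition~\ref{prop:limits} shows that the rate $1/\log Q$, the queries outside the budget ball and the bound on the Laplacian are all unavoidable.

Our results concern queries only. The constants are large, and the global search uses computation that is quasi-polynomial in $Q$. Section~\ref{sec:smooth} collects the tools, Sections~\ref{sec:attack} and~\ref{sec:converse} prove the two directions, and Section~\ref{sec:further} contains the consequences and limitations.

\section{Gaussian smoothing and evolution strategies}\label{sec:smooth}

We write $\gamma=\mathcal N(0,\mathbb I_{d\times d})$ and $f_\sigma:=f*\mathcal N(0,\sigma^2\mathbb I_{d\times d})$. The letter $g$ stands for a sample from $\gamma$, $B_\rho$ for the closed ball of radius $\rho$ around $0$, and $C,c$ for positive absolute constants. For standard facts on Gaussian concentration, nets and Dudley's inequality we refer to \cite{Vershynin}.

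Replacing $f$ by $y\mapsto(f(x+Ry)-f(x))/M$, we assume in all lemmas, propositions and proofs, except for the proof of Corollary~\ref{cor:count}, that
\begin{align}\label{eq:norm}
x=0,\qquad f(0)=0,\qquad R=1,\qquad f\in\F_d(1,1),\qquad d\ge2.
\end{align}
The $\ell^2$ budget is then $\eps=\sqrt{d/Q}$, and we abbreviate $V:=V(1)\in[0,1]$.

\subsection{Stability under noise}

By the heat equation and the bound on the Laplacian,
\begin{align}\label{eq:heat}
|f_\sigma-f|\le\sigma^2/2\qquad\text{on }\R^d .
\end{align}
We combine this with the variational principle for the entropy, as in the PAC-Bayesian approach to suprema \cite{Zhiv}. Let $X_z$ be random variables that depend measurably on $z$, and let $\mu$ be a probability measure. For $\lambda>0$ we have $\lambda\int|X_z|\de\pi\le\KL(\pi\|\mu)+\log\int e^{\lambda|X_z|}\de\mu$, so Jensen's inequality yields
\begin{align}\label{eq:pac}
\E\sup_{\KL(\pi\|\mu)\le A}\Big|\int X_z\de\pi(z)\Big|\le\frac1\lambda\Big(A+\log\sup_z\E e^{\lambda|X_z|}\Big).
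\end{align}
If each $X_z$ is a centered $s$-Lipschitz function of $g$, then $\E e^{\lambda|X_z|}\le2e^{\lambda^2s^2/2}$, and the best $\lambda$ gives the bound $s\sqrt{2A+2}$.

\begin{lemma}\label{lem:noise}
For $y\in\R^d$ and $s,\sigma,\rho>0$ it holds that
\begin{align}\label{eq:unif}
\E\sup_{|v|\le\rho}|f(y+v+sg)-f(y+v)|\le\sigma^2+\frac{s^2}2+s\sqrt{\rho^2/\sigma^2+2}.
\end{align}
If $\vartheta$ is uniformly distributed on the unit sphere of a hyperplane through $0$, then
\begin{align}\label{eq:sphere}
\E|f(y+s\sqrt d\,\vartheta)-f(y)|\le C(s+s^2),\qquad
\E|\nabla f(y+s\sqrt d\,\vartheta)-\nabla f(y)|\le C\sqrt s .
\end{align}
\end{lemma}

\begin{proof}
The variable $X_z=f(y+\sigma z+sg)-f_s(y+\sigma z)$ is centered and $s$-Lipschitz in $g$. The measure $\pi=\mathcal N(v/\sigma,\mathbb I_{d\times d})$ satisfies $\KL(\pi\|\gamma)=|v|^2/(2\sigma^2)$ and
\[
\int X_z\de\pi(z)=f_\sigma(y+v+sg)-f_{\sqrt{\sigma^2+s^2}}(y+v).
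\]
So \eqref{eq:unif} follows from \eqref{eq:heat} and \eqref{eq:pac}.

Write $g=\chi\vartheta+\zeta e$, where $e$ is a unit normal of the hyperplane, $\chi^2$ is chi-squared with $d-1$ degrees of freedom, and $\zeta$ is standard normal. Then $\E|g-\sqrt d\,\vartheta|\le C$. Since $f$ and $\nabla f$ are $1$-Lipschitz and $|\nabla f|\le1$, it suffices to prove \eqref{eq:sphere} with $g$ in place of $\sqrt d\,\vartheta$, and its second part only for $s\le1$. The first part follows from \eqref{eq:heat} and the Poincar\'e inequality. For the second part let $\varphi(v)=f(y+v+sg)-f(y+v)$. Its gradient is $2$-Lipschitz, so a central difference gives $|\nabla\varphi(0)|\le\rho^{-1}\sup_{B_\rho}|\varphi|+\rho$. With $\rho=\sigma=\sqrt s$ in \eqref{eq:unif} we obtain $\E|\nabla\varphi(0)|\le5\sqrt s$.
\end{proof}

\subsection{Implicit vectors and their NES estimates}

Once $f(y)$ is known, one more query gives the quotient $(f(y+tz)-f(y))/t$, which is within $t|z|^2/2$ of $\ip{\nabla f(y)}z$. We call
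\[
v=\sum_{i=1}^m c_i\nabla f(y_i)
\]
an \emph{implicit vector of length $m$} if the coefficients $c_i$, the points $y_i$ and the values $f(y_i)$ are known. For any $z$ we can then evaluate $\ip vz$ with $m$ queries, to any prescribed accuracy. Working with gradients only through such inner products is an idea from property testing \cite{DMN}. We treat these evaluations as exact. This is harmless, because all estimates below depend continuously on them and the selection steps use only the error bounds of the estimates.

For $n\le d$ let $E$ be a uniformly distributed $n$-dimensional subspace with orthonormal basis $e_1,\dots,e_n$ and orthogonal projection $P_E$. We use the NES estimate with orthogonal directions,
\begin{align}\label{eq:NES}\tag{NES}
\widehat v:=\frac dn\sum_{l=1}^n\ip v{e_l}e_l=\frac dnP_Ev .
\end{align}
For $v\ne0$ put $b:=\frac dn|P_Ev|^2/|v|^2$, so that $\frac nd|\widehat v|^2=b|v|^2$. The variable $\frac ndb$ has a beta distribution, and multiplying it by an independent $\chi^2_d$ variable gives a $\chi^2_n$ variable. Hence $b=\E[\chi_n^2/n\mid b]$, and Jensen's inequality yields
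\begin{align}\label{eq:beta}
\E(b-1)^2\le 2/n,\qquad \E e^{\lambda(b-1)}\le e^{2\lambda^2/n}\quad\text{for }|\lambda|\le n/4 .
\end{align}
For $v=0$ we set $b=1$. Although $\widehat v$ is far from $v$ when $n\ll d$, the objective hardly distinguishes the two.

\begin{lemma}\label{lem:nes}
If $|v|\le2$ and $t\in[0,1]$ is a function of $b$, then
\[
\E|f(t\widehat v)-f(tv)|\le Cn^{-1/2},\qquad \E|\nabla f(\widehat v)-\nabla f(v)|\le Cn^{-1/4}.
\]
\end{lemma}

\begin{proof}
We have $\widehat v=bv+s\sqrt d\,\vartheta$, where $s\le|v|\sqrt{b/n}$ is a function of $b$ and $\vartheta$ is a unit vector orthogonal to $v$. By invariance under the orthogonal maps that fix $v$, we may take $\vartheta$ uniform and independent of $b$. Apply \eqref{eq:sphere} conditionally on $b$, and then use \eqref{eq:beta}.
\end{proof}

\section{An optimal closed-box attack}\label{sec:attack}

The attack has three stages. The first finds a nearly optimal implicit vector. Estimating this vector directly would cost $m$ queries per direction and lose a factor $m$. The second stage therefore replaces it by an implicit vector of length one. The third stage applies \eqref{eq:NES} with all remaining queries. Throughout, $Q\le d$, and $\eta_0$ is a sufficiently small absolute constant.

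\subsection{Global search with one ensemble}

We draw a single Gaussian ensemble, as in one step of CH. In place of the Gibbs weights of the objective we use the family of weights
\[
w_v(z):=\exp\Big(\frac{\ip vz}\sigma-\frac{|v|^2}{2\sigma^2}\Big),\qquad\text{for which}\qquad
f_\sigma(v)=\E[w_v(g)f(\sigma g)],\quad \nabla f_\sigma(v)=\E[w_v(g)\nabla f(\sigma g)].
\]
Their moments $\E\,w_v(g)^k=\exp(k(k-1)|v|^2/(2\sigma^2))$ do not depend on the dimension.

\begin{proposition}\label{prop:global}
Let $100/\log Q\le\eta\le\eta_0$. With at most $C\eta Q$ queries one can find an implicit vector $v_0$ of length $m=\lceil\eta^{-4}\rceil$ such that, with probability at least $1-C\eta$,
\[
|v_0|\le1+5\eta\qquad\text{and}\qquad f(v_0)\ge V-C\eta .
\]
\end{proposition}

\begin{proof}
The assumption forces $Q$ to be large and gives $e^{1/\eta}\le Q^{1/100}$. Let $\sigma^2=\eta$ and $N=\lceil Q^{1/4}\rceil$. Draw $z_1,\dots,z_N$ independently from $\gamma$, query the points $\sigma z_i$, and put $u_i=\nabla f(\sigma z_i)$. The set of candidates is
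\[
\mathcal C:=\Big\{\frac tm(u_{i_1}+\dots+u_{i_m})\,:\,1\le i_1,\dots,i_m\le N,\ t\in\eta\mathbb Z\cap[0,1/\eta]\Big\}.
\]

\emph{Step 1: some candidate is good.} Let $v_*$ maximize $f_\sigma(v)-\eta|v|^2/2$ over $B_1$. By \eqref{eq:heat} we have $f_\sigma(v_*)\ge V-\eta$. The optimality condition gives $v_*=t_*\nabla f_\sigma(v_*)$ for some $t_*\in(0,1/\eta]$. Consider the consensus point of the gradients,
\[
\bar u:=\frac{\sum_iw_{v_*}(z_i)\,u_i}{\sum_iw_{v_*}(z_i)}.
\]
Divided by $N$, the numerator and the denominator have means $\nabla f_\sigma(v_*)$ and $1$, and each has total variance at most $e^{1/\eta}/N$. Since $|\bar u|\le1$, it follows that $\E|\bar u-\nabla f_\sigma(v_*)|\le2Q^{-0.12}$. Hence $|\bar u-\nabla f_\sigma(v_*)|\le\eta^2$ with probability at least $1-C\eta$.

We now use Maurey's argument \cite{Pisier}. The average of $m$ independent draws from the $u_i$, taken with the weights of $\bar u$, has mean square distance at most $1/m$ from $\bar u$. So some average of $m$ of the $u_i$ lies within $\eta^2$ of $\bar u$. Rounding $t_*$ down to the grid, we get $v_1\in\mathcal C$ with $|v_1-v_*|\le3\eta$.

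\emph{Step 2: a good candidate can be recognized.} Draw $\ell=\lceil8\log(2\,\#\mathcal C/\eta)\rceil\le C(\log Q)^5$ blocks of $N$ fresh samples $z\sim\gamma$. For each sample evaluate $f(\sigma z)$ and all $\ip{u_i}z$. This takes $\ell N(N+1)\le C\eta Q$ queries and determines $\ip vz$ for every $v\in\mathcal C$.

For a function of $z$ with variance $s^2$, the median of the $\ell$ block averages is within $2s/\sqrt N$ of the mean, except with probability $e^{-\ell/8}$. This follows from the inequalities of Chebyshev and Hoeffding. We apply it to two functions for each candidate.
\begin{itemize}
\item The function $\ip vz^2$ has mean $|v|^2$ and variance at most $2\eta^{-4}$. This gives an estimate $a(v)$ of $|v|^2$ with error at most $\eta^2$.
\item The function $w_v(z)f(\sigma z)$ has mean $f_\sigma(v)$. By \eqref{eq:heat} and Gaussian concentration, $\E f(\sigma g)^4\le C$. For $|v|\le2$ its variance is therefore at most $Ce^{12/\eta}\le CQ^{0.12}$, and the error is at most $\eta$.
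\end{itemize}
With probability at least $1-\eta$, all these bounds hold simultaneously. The attack uses $a(v)$ in place of the unknown $|v|^2$ in $w_v$. This multiplies the second estimate by $1+O(\eta)$, so the resulting estimate of $f_\sigma(v)$ has error at most $C\eta$ for $|v|\le2$.

Let $v_0$ be the candidate with the largest estimate among those with $a(v)\le1+8\eta$. The vector $v_1$ is among them, and all of them lie in $B_{1+5\eta}$. Hence $f_\sigma(v_0)\ge f_\sigma(v_1)-C\eta\ge V-C\eta$, and \eqref{eq:heat} concludes the proof.
\end{proof}

\subsection{Reduction to a single gradient}

\begin{proposition}\label{prop:local}
Let $100/\log Q\le\eta\le\eta_0$, or let $f$ be concave and $Q^{-1/53}\le\eta\le\eta_0$. With at most $C\eta Q$ queries one can find a point $y$ and a number $\lambda\ge\eta$ such that, with probability at least $1-C\eta$, the vector $v=\nabla f(y)/\lambda$ satisfies
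\begin{align}\label{eq:good}
|v|\le1+C\eta\qquad\text{and}\qquad f(v)\ge V-C\eta .
\end{align}
\end{proposition}

\begin{proof}
In both cases $\eta\ge Q^{-1/53}$. We run gradient ascent on the penalized objective
\[
\Psi(v):=f(v)-\frac\eta2|v|^2-\frac{(|v|^2-1)_+^2}{4\eta},\qquad
\nabla\Psi(v)=\nabla f(v)-\Lambda(|v|^2)\,v,\qquad \Lambda(t):=\eta+\frac{(t-1)_+}\eta .
\]
On $B_3$ its gradient is $(28/\eta)$-Lipschitz. In the first case we start from the vector $v_0$ of Proposition~\ref{prop:global} and condition on its success, so that $\Psi(v_0)\ge V-C\eta$. In the concave case we start from $v_0=0$.

Let $\tau=\eta/28$, $J=\lceil28\eta^{-6}\rceil$ and $n=\lceil\eta^{-40}\rceil\le d$. For $0\le j<J$ compute \eqref{eq:NES} with a fresh subspace and set
\[
y_j=\widehat{v_j},\qquad\lambda_j=\Lambda\big(\tfrac nd|y_j|^2\big),\qquad v_{j+1}=v_j+\tau\big(\nabla f(y_j)-\lambda_jv_j\big).
\]
The vector $v_j$ is implicit of length at most $m+j$, where $m=\lceil\eta^{-4}\rceil$. So the iteration takes at most $J(n(m+J)+1)\le C\eta^{-52}\le C\eta Q$ queries.

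Let $r_j=\nabla f(y_j)-\lambda_jv_j-\nabla\Psi(v_j)$. If $|v_j|\le2$, then Lemma~\ref{lem:nes} and \eqref{eq:beta} bound the conditional expectation of $|r_j|$ by $C\eta^{10}$. Hence $|r_j|>\eta^3$ has conditional probability at most $C\eta^7$. If $|v_j|\le2$ and $|r_j|\le\eta^3$, then the step has length at most one, and the descent lemma gives
\begin{align}\label{eq:ascent}
\Psi(v_{j+1})\ge\Psi(v_j)+\frac\tau2|\nabla\Psi(v_j)|^2-\frac\tau2\eta^6 .
\end{align}
As long as this holds, $\Psi(v_{j+1})\ge\Psi(v_0)-\eta\ge-1$. Since $\Psi<-1$ on $B_3\setminus B_2$, we again have $|v_{j+1}|\le2$. By induction and a union bound, with probability at least $1-C\eta$ we have $|v_j|\le2$, $|r_j|\le\eta^3$ and \eqref{eq:ascent} for all $j$. Summing \eqref{eq:ascent} then shows that the average of $|\nabla\Psi(v_j)|^2$ over $j<J$ is at most $C\eta^5$.

Choose $j<J$ uniformly at random and return $y=y_j$ and $\lambda=\lambda_j$. With probability at least $1-C\eta$ we have $|\nabla\Psi(v_j)|\le\eta^2$, and therefore
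\[
|v-v_j|=|\nabla\Psi(v_j)+r_j|/\lambda_j\le2\eta .
\]
Moreover $\Psi(v_j)\ge V-C\eta$. In the first case this follows from $\Psi(v_j)\ge\Psi(v_0)-\eta$. In the concave case it follows from $\Psi(v_j)\ge\max_{B_1}\Psi-3|\nabla\Psi(v_j)|$. In particular $f(v_j)\ge V-C\eta$. Finally, $t=(|v_j|-1)_+$ satisfies $\Psi(v_j)\le V+t-t^2/\eta$, which forces $t\le C\eta$.
\end{proof}

\subsection{The final step}

\begin{theorem}\label{thm:attack}
Let $2\le Q\le d$, $\eps>0$, $R=\eps\sqrt{Q/d}$ and $M=GR+LR^2$. There is a closed-box attack with $Q$ queries and $\ell^2$ budget $\eps$ such that, for every $f\in\F_d(G,L)$ and every $x\in\R^d$,
\[
f(\bar x)\ge V(R)-\frac{CM}{\log Q}\qquad\text{with probability at least }1-\frac C{\log Q}.
\]
For concave $f$ there is an attack for which $1/\log Q$ can be replaced by $Q^{-1/53}$ in both places.
\end{theorem}

\begin{proof}
For bounded $Q$ the claim is empty if $C$ is large. Otherwise apply Proposition~\ref{prop:local} with $\eta=100/\log Q$ or $\eta=Q^{-1/53}$, respectively. There remain $n\ge(1-C\eta)Q$ queries. As $v$ has length one as an implicit vector, they suffice to compute \eqref{eq:NES} on an $n$-dimensional subspace. We return
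\[
\bar x=t\widehat v,\qquad t=\min\{1,\eps/|\widehat v|\}=\min\Big\{1,\frac{\sqrt{n/Q}}{\sqrt b\,|v|}\Big\}.
\]
Condition on $v$ and suppose that \eqref{eq:good} holds. By \eqref{eq:beta}, Lemma~\ref{lem:nes} and Markov's inequality, with probability at least $1-C\eta$ we have $b\le1+\eta$ and $|f(t\widehat v)-f(tv)|\le\eta$. Then $t\ge1-C\eta$, and so $f(\bar x)\ge f(v)-C\eta\ge V-C\eta$.
\end{proof}

\begin{remark}
For $Q=d$ we have $R=\eps$. Thus $d$ evaluations, about the price of one finite difference gradient, solve the nonconvex problem \eqref{eq:open} globally up to an error $O(M/\log d)$.
\end{remark}

\section{No attack is better}\label{sec:converse}

\subsection{Attacks and random subspaces}

The following reduction is a standard use of rotation invariance.

\begin{lemma}\label{lem:slice}
Let $Q<d$, and suppose that each query $y$ of an attack is answered with the vector $Uy$. Then $U\bar x$ lies in a uniformly distributed subspace of dimension $Q+1$.
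\end{lemma}

\begin{proof}
Fix the internal randomness of the attack and regard $\bar x$ as a last query. Apply the Gram--Schmidt procedure to the queries, adding an arbitrary new direction whenever a query lies in the span of the earlier directions. This gives orthonormal vectors $e_1,\dots,e_{Q+1}$, where $e_l$ is a function of $Ue_1,\dots,Ue_{l-1}$. Given these images, $U$ is uniform among the orthogonal maps consistent with them. Hence $Ue_l$ is uniform on the unit sphere of their orthogonal complement. So $(Ue_l)_l$ is a uniformly distributed frame, and its span contains $U\bar x$.
\end{proof}

\subsection{The maximum over a random subspace}

The ball of radius $\sqrt{d/n}$ in a random $n$-dimensional subspace reaches far beyond $B_1$. We show that $f$ nevertheless takes essentially no larger values on it. The proof uses that the relevant gradients form a set of small Gaussian width, a notion of complexity studied in \cite{Eldan}, together with Schechtman's lemma from the proof of Dvoretzky's theorem \cite{Schechtman}.

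\begin{proposition}\label{prop:slice}
Let $2\le n\le d$, let $E$ be a uniformly distributed $n$-dimensional subspace, and let $r=\sqrt{d/n}$. Then
\[
\E\Big(\max_{E\cap B_r}f-V\Big)_+\le Cn^{-1/5}\log n .
\]
\end{proposition}

\begin{proof}
We fix the parameters
\[
s=\frac4{\sqrt n},\qquad\rho=s\sqrt{2(n+1)\log(3n)}\in[2,C\sqrt{\log n}],\qquad A=n^{1/5},\qquad\sigma^2=\frac{\rho^2}{2A}.
\]
Let $T$ be the closure of the set of all vectors $\int\nabla f(\sigma z)\de\pi(z)$ with $\KL(\pi\|\gamma)\le A$. It is a compact convex subset of $B_1$ and contains $\nabla f_\sigma(v)$ for all $v\in B_\rho$. By the minimax theorem,
\[
D(y):=\max_{u\in T}\big(\ip uy-|u|\big)=\min_{|w|\le1}\max_{u\in T}\ip u{y-w}.
\]
We split $f=D+H$ and bound the two parts separately. Note that $H$ is $2$-Lipschitz.

\emph{Step 1: two properties of $H$.} Let $v\in B_\rho$ and let $w$ attain the minimum in $D(v)$. Then $f_\sigma(v)-f_\sigma(w)=\ip u{v-w}\le D(v)$, where $u\in T$ is the average of $\nabla f_\sigma$ over the segment from $w$ to $v$. With \eqref{eq:heat} this gives
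\begin{align}\label{eq:Hball}
H\le V+\sigma^2\qquad\text{on }B_\rho .
\end{align}
Next, $|D(y+y')-D(y)|\le\max_{u\in T}|\ip u{y'}|$, and $\E\max_{u\in T}|\ip ug|\le\sqrt{2A+2}$ by \eqref{eq:pac}. Together with \eqref{eq:unif}, we obtain for all $y\in\R^d$ and $0\le s'\le s$ that
\begin{align}\label{eq:Hnoise}
\E\sup_{|v|\le\rho}|H(y+v+s'g)-H(y+v)|\le\omega:=\sigma^2+\frac{s^2}2+2s\sqrt{2A+2}\le Cn^{-1/5}\log n .
\end{align}

\emph{Step 2: the part $D$.} With $S=\frac dnP_E-\mathbb I_{d\times d}$ we have
\[
\max_{E\cap B_r}D=\max_{u\in T}\big(r|P_Eu|-|u|\big)\le\max_{u\in T}|\ip u{Su}|^{1/2}.
\]
For a unit vector $q$, the variable $\ip q{Sq}$ has the law of $b-1$. By \eqref{eq:beta}, polarization and the Cauchy--Schwarz inequality, $\E e^{\lambda\ip q{Sq'}}\le e^{8\lambda^2/n}$ for all $q,q'\in B_1$ and $|\lambda|\le n/8$. Apply \eqref{eq:pac} to $X_{z,z'}=\ip{\nabla f(\sigma z)}{S\nabla f(\sigma z')}$ and the measures $\pi\otimes\pi$, whose entropy relative to $\gamma\otimes\gamma$ is at most $2A$. With $\lambda=\sqrt{nA}/8$ this gives $\E\max_T|\ip u{Su}|\le C\sqrt{A/n}$. Therefore
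\[
\E\Big(\max_{E\cap B_r}D\Big)_+\le C(A/n)^{1/4}=Cn^{-1/5}.
\]

\emph{Step 3: passing to a Gaussian process.} It remains to bound $\E(\max_{E\cap B_r}H-V)_+$. If $n>d/4$, then $r\le\rho$ and \eqref{eq:Hball} applies. So let $n\le d/4$, and realize $E$ as the range of a $d\times n$ matrix $\Gamma$ with independent standard normal entries. Its least singular value is at least $\sqrt d-\sqrt n-t$, except with probability $e^{-t^2/2}$ \cite{DS}. With $t=\sqrt d/4$ we get
\[
E\cap B_r\subset\{s\Gamma a:|a|\le1\},
\]
except with probability $e^{-d/32}$. Since $H\le V+\sigma^2+2r$ on $B_r$, the exceptional event contributes at most $\sigma^2+C/\sqrt n$. By \eqref{eq:Hnoise},
\[
H(s\Gamma a)\le\E_gH\big(s\Gamma a+s\sqrt{1-|a|^2}\,g\big)+\omega\qquad\text{for }|a|\le1 .
\]
Let $\Gamma'=(\Gamma,g)$ and $Z_a=H(s\Gamma'a)$ for unit vectors $a\in\R^{n+1}$. By Jensen's inequality it suffices to bound $\E(\max_aZ_a-V)_+$.

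\emph{Step 4: passing to a net.} For unit vectors $a\ne a'$, the vectors $\Gamma'(a+a')$ and $\Gamma'(a-a')/|a-a'|$ are independent, and the second has law $\gamma$. Given the first, $Z_a-Z_{a'}$ is an odd function of the second, with Lipschitz constant $2s|a-a'|$. So the increments of $Z$ are sub-Gaussian with this parameter, and Dudley's inequality yields
\[
\E\sup_{|a-a'|\le1/n}|Z_a-Z_{a'}|\le Cs\int_0^{1/n}\sqrt{(n+1)\log(3/t)}\de t\le Cs .
\]
We may therefore restrict $a$ to a $(1/n)$-net of the sphere with at most $(3n)^{n+1}=e^{\rho^2/(2s^2)}$ points.

\emph{Step 5: the net.} By \eqref{eq:Hball}, \eqref{eq:Hnoise} and Markov's inequality, the closed set
\[
\Omega=\Big\{z:\max_{|v|\le\rho}H(v+sz)\le V+\sigma^2+2\omega\Big\}
\]
has $\gamma(\Omega)\ge1/2$. Gaussian isoperimetry gives $\mathbb P(\dist(g,\Omega)>t)\le e^{-t^2/2}$. Since $H$ is $2$-Lipschitz,
\[
Z_a\le V+\sigma^2+2\omega+2s\big(\dist(\Gamma'a,\Omega)-\rho/s\big)_+ .
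\]
Each $\Gamma'a$ has law $\gamma$. Hence the expected maximum of the last term over the net is at most
\[
2s\,e^{\rho^2/(2s^2)}\int_{\rho/s}^\infty e^{-t^2/2}\de t\le2s .
\]
All error terms are at most $Cn^{-1/5}\log n$.
\end{proof}

\begin{theorem}\label{thm:converse}
Let $2\le Q\le d$, $\eps>0$, $R=\eps\sqrt{Q/d}$ and $M=GR+LR^2$. For every $f\in\F_d(G,L)$, every $x\in\R^d$ and every attack on $f^U$ with $Q$ queries and $\ell^2$ budget $\eps$,
\[
\E\big(f^U(\bar x)-V(R)\big)_+\le CMQ^{-1/6}.
\]
This holds even if the attack knows $f$ and each query $y$ is answered with the vector $U(y-x)$.
\end{theorem}

\begin{proof}
For $Q=d$ there is nothing to prove. Otherwise combine Lemma~\ref{lem:slice} with Proposition~\ref{prop:slice} for $n=Q+1$, rescaled to the open-box radius $\sqrt{n/Q}$. This changes the unit $M$ by a factor of at most two and the open-box value by at most $1/Q$.
\end{proof}

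\section{Consequences and limitations}\label{sec:further}

\subsection{Attacks with an $\ell^\infty$ budget}

The cube $\{|y|_\infty\le\eps\}$ lies in the ball of radius $\eps\sqrt d$. By Theorem~\ref{thm:converse}, an $\ell^\infty$ attack on $f^U$ therefore cannot essentially exceed $V(\eps\sqrt Q)$. To attain this value we estimate the last gradient in several rounds, and concentrate the probes of each round on the pixels whose sign is still undecided. A similar use of martingale increments to reach the corners of a cube appears in incremental message passing \cite{Montanari}. We write $o_P(1)$ for a term whose Euclidean norm tends to zero in probability.

\begin{lemma}\label{lem:cube}
For every $\eta\in(0,1)$ there are $\alpha\in[1-\eta,1]$ and a procedure with the following property. From $n$ evaluations of $z\mapsto\ip vz$, where $v\neq0$ is unknown, it computes a vector $Y$ with $|Y|_\infty\le n^{-1/2}$. If $n\to\infty$ and $\theta=v/|v|$ satisfies $n|\theta|_4^4\to0$, then
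\[
Y=\alpha\theta+W+o_P(1).
\]
Here the coordinates $W_i$ are centered functions of independent standard Gaussian vectors, with a common Lipschitz constant $\omega\to0$.
\end{lemma}

\begin{proof}
Let $(\mathsf B_t)$ be a Brownian motion, and choose $\psi(t)=\tanh(\beta t)$ with $\beta>0$ and $\E\psi(\mathsf B_1)^2>(1-\eta)^2$. For $\xi\in\R^J$ and a standard Gaussian vector $Z\in\R^J$ define
\[
\Phi(\xi)=\psi\Big(J^{-1/2}\sum_{j=1}^J\xi_j\Big),\qquad a_j(\xi)=\E\big[\partial_j\Phi(Z)\mid Z_k=\xi_k\text{ for }k<j\big],\qquad\alpha_j^2=\E a_j(Z)^2 .
\]
The functions $a_j$ are positive, bounded and Lipschitz. The number $\alpha^2:=\sum_j\alpha_j^2$ is a left Riemann sum of
\[
\int_0^1\E\big(\E[\psi'(\mathsf B_1)\mid \mathsf B_t]\big)^2\de t=\E\psi(\mathsf B_1)^2,
\]
where the identity is the It\^o isometry. The integrand is continuous and nondecreasing, so we can fix $J$ with $\alpha\in[1-\eta,1]$. In the rest of this proof, constants may depend on $\eta$.

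We construct vectors $\xi^1,\dots,\xi^J\in\R^d$ and write $\xi_i=(\xi^1_i,\dots,\xi^J_i)$ for pixel $i$. In round $j$ let $A_j$ be the diagonal matrix with entries $a_j(\xi_i)$, which depend only on earlier rounds. Draw $n_j=\lfloor n\alpha_j^2/\alpha^2\rfloor$ fresh samples $z_l\sim\gamma$, evaluate $c_l=\ip v{A_jz_l}$, and put
\[
\xi^j=\Big(\sum_lc_l^2\Big)^{-1/2}\sum_lc_lz_l .
\]
The output is $Y_i=n^{-1/2}\Phi(\xi_i)$.

Let $\theta^j=A_j\theta/|A_j\theta|$. The component of $\xi^j$ along $\theta^j$ is a chi variable with $n_j$ degrees of freedom. Its orthogonal component is an independent standard Gaussian vector in that hyperplane. Adding and subtracting an independent standard normal multiple of $\theta^j$, we obtain
\[
\xi^j=g^j+k_j\theta^j,\qquad k_j/\sqrt n=\alpha_j/\alpha+o_P(1),
\]
where $g^1,\dots,g^J$ are independent with law $\gamma$. Let $\bar A_j$ be the diagonal matrix with entries $a_j(g_i)$. We claim that, with probability tending to one,
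\begin{align}\label{eq:induct}
|\xi^j_i-g^j_i|\le C\sqrt n\,|\theta_i|\quad\text{for all }i,\qquad\text{and}\qquad
n^{-1/2}(\xi^j-g^j)=\bar A_j\theta/\alpha+o_P(1).
\end{align}
Suppose that this holds in the rounds before $j$. Then $|A_j\theta-\bar A_j\theta|\le C\sqrt n\,|\theta|_4^2\to0$. Moreover $|\bar A_j\theta|^2$ has mean $\alpha_j^2$ and variance at most $C|\theta|_4^4$. Hence $\theta^j=\bar A_j\theta/\alpha_j+o_P(1)$ and $|\theta^j_i|\le C|\theta_i|$, which proves \eqref{eq:induct} in round $j$.

We expand $\Phi$ around $g_i$. By \eqref{eq:induct}, the second order remainder in $Y$ has norm at most $C\sqrt n\,|\theta|_4^2$. So, up to $o_P(1)$, the vector $Y$ has the coordinates
\[
n^{-1/2}\Phi(g_i)+\theta_i\,p(g_i),\qquad p:=\frac1\alpha\sum_ja_j\,\partial_j\Phi .
\]
We have $\E\Phi(Z)=0$ and $\E p(Z)=\alpha$. The claim follows with $W_i=n^{-1/2}\Phi(g_i)+\theta_i(p(g_i)-\alpha)$ and $\omega=C(n^{-1/2}+|\theta|_\infty)$.
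\end{proof}

\begin{theorem}\label{thm:cube}
Fix $G,L,\delta>0$. Consider a sequence of problems with $f\in\F_d(G,L)$, $Q\le d$, $Q\to\infty$ and bounded $R=\eps\sqrt Q$. There is an attack with $Q$ queries and $|\bar x-x|_\infty\le\eps$ that eventually reaches the value $V(R)-\delta$ with probability at least $1-\delta$, in each of the following cases:
\begin{enumerate}[label=(\alph*)]
\item the attack is run on $f^U$, and $Q/d\to0$;
\item the attack is run on $f$, which satisfies $\sum_i|\partial_{ii}f|\le L$ everywhere and $\sqrt Q\,\sup|\nabla f|_\infty\to0$.
\end{enumerate}
\end{theorem}

\begin{proof}
In the normalization \eqref{eq:norm} the budget is $Q^{-1/2}$. Run Proposition~\ref{prop:local} with a small fixed $\eta$, and suppose that \eqref{eq:good} holds. By \eqref{eq:beta}, an estimate \eqref{eq:NES} with $\lceil\sqrt Q\rceil$ directions yields a number $\nu=|v|+o_P(1)$. If $\nu\le2\eta$ we return $0$, which loses at most $C\eta$ with probability tending to one. Otherwise we may assume $|v|\ge\eta$. We apply Lemma~\ref{lem:cube} with the remaining $n\ge(1-C\eta)Q$ queries and return $tY$, where $t=\min\{\nu,\sqrt{n/Q}\}$. This respects the budget, and $|t\alpha\theta-v|\le C\eta+o_P(1)$. It remains to show that the objective takes the same value at $tY$ and at $t\alpha\theta$, up to $o_P(1)$.

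(a) The first two stages use only rotation invariant randomness. Hence $v'=Uv$ is independent of $U$, so $\theta$ is uniform on the sphere and $\E\,n|\theta|_4^4\le3n/d\to0$. Lemma~\ref{lem:cube} and the Poincar\'e inequality give $\ip Y\theta=\alpha+o_P(1)$. The pair $(t,Y)$ depends only on $v$ and on fresh randomness. Given $v',\theta,t$ and $Y$, the matrix $U$ is therefore uniform among the orthogonal maps that send $\theta$ to $\theta'=v'/|v'|$. Consequently
\[
U(tY)=t\ip Y\theta\,\theta'+s\sqrt d\,\vartheta,
\]
where $s\le Q^{-1/2}$ and $\vartheta$ is uniform on the unit sphere of $\theta'^\perp$. The claim follows from \eqref{eq:sphere}.

(b) We have $|\nabla f(y)|=\lambda|v|\ge\eta^2$, so $n|\theta|_4^4\le n|\theta|_\infty^2\to0$ and Lemma~\ref{lem:cube} applies. Realize the Gaussian vectors behind the $W_i$ as values at time one of independent Brownian motions. Then the $W_i$ are terminal values of independent continuous martingales that start at zero and whose quadratic variations grow at rate at most $\omega^2$. It\^o's formula gives $\E|f(t\alpha\theta+tW)-f(t\alpha\theta)|\le\omega+\omega^2/2\to0$.
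\end{proof}

\begin{remark}
A single round, $J=1$, with $\beta\to\infty$ corresponds to taking the sign of an ordinary NES estimate. In that case $\alpha=\E\psi'(\mathsf B_1)\to\sqrt{2/\pi}$. On a linear objective with $Q|\theta|_4^4\to0$, this familiar step therefore needs asymptotically $\pi/2$ times as many queries as the procedure above.
\end{remark}

\subsection{The number of queries for a successful attack}

Let the classifier have logits $h_1,\dots,h_K$, all of which are returned by a query. For an untargeted attack with true label $\kappa$ let $f=\max_{j\ne\kappa}h_j-h_\kappa$. For a targeted attack with target $\kappa$ let $f$ be the negative of this function. In both cases the attack succeeds if $f(\bar x)>0$.

\begin{corollary}\label{cor:count}
Fix $K\ge2$, $G,L,\rho>0$ and $\delta\in(0,1)$. Consider a sequence of inputs and of classifiers with logits in $\F_d(G,L)$. Suppose that the open-box distance is $\rho$ in the nondegenerate sense that
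\[
\limsup V(\rho')<0<\liminf V(\rho'')\qquad\text{whenever }0<\rho'<\rho<\rho''.
\]
For an $\ell^2$ budget $\eps$ let $Q^*=d\rho^2/\eps^2$ and assume $Q^*\le d/2$. For an $\ell^\infty$ budget $\eps$ let $Q^*=\rho^2/\eps^2$ and assume $Q^*=o(d)$. If $Q^*\to\infty$, then the following holds for the randomly rotated classifiers.
\begin{enumerate}[label=(\roman*)]
\item Some attack with $(1+\delta)Q^*$ queries eventually succeeds with probability at least $1-\delta$.
\item The success probability of every attack with $(1-\delta)Q^*$ queries tends to zero.
\end{enumerate}
For an $\ell^2$ budget, (i) also holds without the rotation.
\end{corollary}

\begin{proof}
Replace the maximum in $f$ by $\beta^{-1}\log\sum_{j\ne\kappa}e^{\beta h_j}$. This changes $f$ by at most $\beta^{-1}\log K$. The Hessian of this soft maximum is a convex combination of the $\nabla^2h_j$ plus a positive semidefinite matrix of trace at most $\beta G^2$. So the new objective lies in $\F_d(2G,2L+\beta G^2)$. For $Q=\lfloor(1\pm\delta)Q^*\rfloor$ the equivalent open-box radius tends to $\rho\sqrt{1\pm\delta}$. Fix $\beta$ large and apply Theorems~\ref{thm:attack}, \ref{thm:converse} and~\ref{thm:cube}. The converse covers access to all logits, because these are functions of $U(y-x)$.
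\end{proof}

\subsection{What cannot be improved}

\begin{proposition}\label{prop:limits}
Let $4\le Q\le d$, $x=0$ and $\eps=\sqrt{d/Q}$.
\begin{enumerate}[label=(\roman*)]
\item For every attack with $Q$ queries, even with an unlimited norm budget, there is $f\in\F_d(1,1)$ such that $f(\bar x)\le V(1)-c/\log Q$ with probability at least $1/2$.
\item For every attack whose $Q$ queries and output lie in $B_\eps$, there is $f\in\F_d(1,1)$ such that $f(\bar x)\le V(1)-c$ with probability at least $1-(Q+1)e^{-Q/8}$.
\item There is a concave $f$ with $|\nabla f|\le1$ and $\|\nabla^2f\|_{\mathrm{op}}\le1$ such that every attack on $f^U$ with $Q$ queries satisfies $f^U(\bar x)\le V(1)-c+o_P(1)$ as $Q/d\to0$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Let $k=\lceil\log_2(2Q+2)\rceil\le d$ and let $\Pi$ be the projection onto the first $k$ coordinates. By comparison of volumes, the unit ball of $\R^k$ contains $2^k$ points $w$ with mutual distances at least $1/2$. Fix a smooth $\varphi:\R\to[0,1]$ with $\varphi(0)=1$ that vanishes on $[1/16,\infty)$, and put $f(y)=\frac ck\varphi(|\Pi y-w|^2)$. For small $c$ these functions lie in $\F_d(1,1)$. They satisfy $V(1)=c/k$ and are positive on disjoint sets. Run the attack with all answers equal to zero. Its queries and output meet at most $Q+1\le2^{k-1}$ of these sets. So for a uniformly chosen $w$, with probability at least $1/2$ the true run is the same and returns the value zero.

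(ii) Take $f(y)=\varphi(\ip wy)$ with $w$ uniform on the unit sphere. Here $\varphi$ is smooth, vanishes on $(-\infty,1/2]$, and satisfies $|\varphi'|,|\varphi''|\le1$ and $\varphi(1)=c$. A fixed $y\in B_\eps$ has $\ip wy>1/2$ with probability at most $e^{-d/(8\eps^2)}=e^{-Q/8}$. Conclude as in (i).

(iii) Take $f(y)=-\sqrt{1+|y-w|^2}$ with $|w|=1$, so that $V(1)=-1$. The subspace $E$ of Lemma~\ref{lem:slice} satisfies $\E|P_Ew|^2=(Q+1)/d$, and $\max_Ef=-\sqrt{2-|P_Ew|^2}$.
\end{proof}

\begin{remark}
In \cite{RBW} the iterates are projected onto the budget ball, and this confinement is suggested as a possible reason for the weakness of CBO on targeted attacks. Part (ii) shows that, in the worst case over our class, confining the queries is costly for every algorithm. A lower bound of the same kind for the Hamming distance was proved in \cite{EMM}.
\end{remark}

\section{Conclusion and outlook}

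For objectives with bounded gradient, Hessian and Laplacian, we determined the value of $Q\le d$ closed-box queries, input by input and including the leading constant. Unless the adversary knows something about the orientation of the classifier, closed-box robustness is open-box robustness at the radius $\eps\sqrt{Q/d}$. The optimal attack gives separate tasks to the two kinds of schemes compared in \cite{RBW}. A wide ensemble does the global search at negligible cost in queries, and one NES estimate converts its result into a perturbation that respects the budget.

Several cases remain open. Our class excludes networks with ReLU activations, and we did not impose a range for the pixel values. The exponents $1/6$ and $1/53$ are not optimized, and we do not know whether the rate $1/\log Q$ can be reached in polynomial time. For $\ell^\infty$ budgets, the regime in which $Q$ is proportional to $d$ is not covered. Finally, Corollary~\ref{cor:count} suggests an experiment that we have not carried out: one can compare the query counts of CBO, CH and NES, image by image, with the number $Q^*$ computed from an open-box attack.

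\end{document}
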